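# Optimal sampling for the growth rate of a stable CIR process

Claude

*Autonomous unpublished manuscript*

**Abstract.** How precisely can the growth rate of an $\alpha$-stable Cox–Ingersoll–Ross process be estimated from $n$ observations in $[0,T]$, if each observation time may depend on the values already seen? For $T\to\infty$ and $T/n\to0$ we find the optimal rate over all sampling rules and all estimators. A single rule attains it in the subcritical, critical and supercritical cases. The maximum likelihood estimator based on the whole path can be recovered from $n$ observations if and only if $n\gg T$, $n\gg T^\alpha$ or $n\gg e^{|b|T}$, respectively. In the critical case, observation times fixed in advance need $n\gg T^2$. For $n=T^p$ with $1<p<2$, they lose a power of $T$ in the rate, which we determine.

## 1 Introduction

Let $Y$ be the $\alpha$-stable Cox–Ingersoll–Ross (CIR) process, that is, the non-negative strong solution of
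$$
dY_t=(a-bY_t)\,dt+\sigma\sqrt{Y_t}\,dW_t+\delta Y_{t-}^{1/\alpha}\,dL_t,\qquad Y_0=y_0\ge0. \tag{1.1}
$$
Here $W$ is a standard Wiener process and $L$ is an independent spectrally positive stable process with $\mathbb E e^{-zL_1}=e^{z^\alpha/\alpha}$, $z\ge0$. The parameters $a,\sigma,\delta>0$ and $\alpha\in(1,2)$ are known, and $b\in\mathbb R$ is unknown. The cases $b>0$, $b=0$ and $b<0$ are called subcritical, critical and supercritical.

Barczy, Ben Alaya, Kebaier and Pap [2] derived the maximum likelihood estimator (MLE) $\hat b^{\,c}_T$ from the path $(Y_t)_{t\le T}$. They found its limit law for $b\neq0$ and left the case $b=0$ open. Their estimator subtracts the integral with respect to $L$ from the path, so it uses infinitely many jumps. We ask how many values of $Y$ are needed to match it, when they should be taken, and what can be achieved with fewer.

Li and Ma [14] studied least squares estimators from unit step observations, for $\sigma=0$ and $b>0$. Bayraktar and Clément treated equidistant high frequency data. In [3] they estimated all parameters on a fixed time interval when $\sigma=0$, and in [4] they estimated $(\sigma,\delta,\alpha)$ when $\sigma>0$.

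Ben Alaya, Kebaier, Pap and Tran [5] considered a CIR process whose jumps come from a subordinator. Under moment conditions and a lower bound on $a/\sigma^2$, they showed in all three cases that any equidistant grid with vanishing step has the same local limit as the whole path. See Ning [15] for the ergodic diffusion case. We shall see that this fails for (1.1) when $b\le0$.

Genon-Catalot and Jacod [8] optimized random sampling schemes for estimating a diffusion coefficient. There the scheme affects the asymptotic variance but not the rate.

In this paper, $T=T_n\to\infty$ and $T/n\to0$. Put
$$
m=m_T=\begin{cases}T,&b>0,\\ T^\alpha,&b=0,\\ e^{-bT},&b<0.\end{cases}
$$
We prove that the smallest error attainable with $n$ observations has order $1/r_n$, where
$$
r_n^2\asymp\min\{m,\ n^{2/\alpha-1}m^{2-2/\alpha}\}. \tag{1.2}
$$
The idea comes from the Lamperti representation of Caballero, Pérez Garmendia and Uribe Bravo [7]. It reads $Y_t=y_0+at+X_{A_t}-bA_t$, where $A_t=\int_0^tY_u\,du$ and $X$ is a copy of $\sigma W+\delta L$. Thus $b$ is the drift of a Lévy process run on the clock $A$, and $A_T$ has order $m$. This suggests spacing the observations evenly on that clock. In the critical case the clock advances in rare bursts, which a schedule fixed in advance cannot anticipate.

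The paper is arranged as follows. Section 2 contains moment bounds and the definition of a sampling rule. Section 3 determines the Fisher information of one observation, uniformly in the starting point. Section 4 expands the likelihood and the MLE under a general rule. Section 5 proves (1.2) (Theorem 5.3) and an information bound with its constant (Theorem 5.4). Section 6 shows that $\hat b^{\,c}_T$ can be recovered exactly when $n/m\to\infty$ (Theorem 6.2). Section 7 finds the best rate for deterministic times in the critical case (Theorem 7.2). Two appendices contain the analytic estimates.

To our knowledge, the optimal rate over all sampling rules, the threshold for recovering $\hat b^{\,c}_T$, and the polynomial gap between adaptive and deterministic sampling are new. The limit law left open in [2] follows as a by-product (Remark 6.3). No Feller condition is needed. We do not treat budgets $n=O(T)$ or unknown $a,\sigma,\delta,\alpha$.

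## 2 Preliminaries

The law of $Y$ is denoted by $\mathbb P_b$, or by $\mathbb P_{b,y}$ if it starts from $y$. The letters $c,C$ denote positive constants that may change from line to line. We fix $\alpha'\in(1,\alpha)$ and put
$$
\gamma=\frac2\alpha-1,\qquad \omega(s)=s\wedge s^{1-\gamma},\qquad q(s)=s^{1/2}\vee s^{1/\alpha}=\frac{s}{\sqrt{\omega(s)}} .
$$
The function $\omega$ is increasing and concave. Further, let
$$
c_\delta=\frac{\delta^\alpha}{\alpha},\qquad R_0(z)=\frac{\sigma^2}2z^2+c_\delta z^\alpha,\qquad R(z)=R_0(z)+bz.
$$

We use three results of [2]. By Theorem 3.1 there, for $\lambda,\lambda'\ge0$,
$$
\mathbb E_{b,y}e^{-\lambda Y_t-\lambda'A_t}=\exp\Big\{-yv_t-a\int_0^tv_u\,du\Big\},\qquad \dot v=\lambda'-R(v),\quad v_0=\lambda. \tag{2.1}
$$
For $\lambda'=0$ we write the right side as $e^{-\Phi_b(\lambda)}$. By Propositions 4.1 and 4.2 there, with $M_t=-\sigma^{-1}\int_0^t\sqrt{Y_u}\,dW_u$,
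$$
\frac{d\mathbb P_{b+h}}{d\mathbb P_b}\Big|_{[0,t]}=\exp\Big\{hM_t-\frac{h^2A_t}{2\sigma^2}\Big\},\qquad \hat b^{\,c}_T-b=\frac{\sigma^2M_T}{A_T}. \tag{2.2}
$$
By Theorem 7.1 there, if $b<0$, then $e^{bt}Y_t$ converges almost surely to some $V\in(0,\infty)$.

**2.1 Lemma.** *Let $|b|\le B$, $t\le\Delta\le1$ and $\bar s=\Delta(y+\Delta)$. Under $\mathbb P_{b,y}$,*
$$
0\le\lambda\mathbb EY_t-\Phi_b(\lambda)\le C\bar sR_0(\lambda),\qquad \mathbb E|Y_t-\mathbb EY_t|\le Cq(\bar s),\qquad \mathbb EY_t^{\alpha'}\le C(y+\Delta)^{\alpha'}.
$$
*For fixed $b>0$ and $y$, we also have $\sup_{t\ge0}\mathbb EY_t^{\alpha'}<\infty$.*

**Proof.** The first claim follows from
$$
0\le\lambda e^{-bt}-v_t=\int_0^te^{-b(t-u)}R_0(v_u)\,du.
$$
Taking $\lambda=1/q(\bar s)$ gives $\mathbb Ee^{-\lambda(Y_t-\mathbb EY_t)}\le C$. This bounds the mean of the negative part of $Y_t-\mathbb EY_t$, which proves the second claim.

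For $\lambda=z/(y+\Delta)$, the first claim gives $\mathbb E(e^{-\lambda Y_t}-1+\lambda Y_t)\le C(z\wedge z^\alpha)$. Integration against $z^{-1-\alpha'}dz$ proves the third claim. For $b>0$, the displayed identity gives $\lambda\mathbb EY_t-\Phi_b(\lambda)\le CR_0(\lambda)$ for all $t$, and the same integration applies. □

Call a sequence $b_n\to b$ *local* if, in addition, $T^{\alpha-1}b_n\to0$ when $b=0$, and $T(b_n-b)\to0$ when $b<0$. Let $\mathcal A=a/b$ for $b>0$ and $\mathcal A=V/|b|$ for $b<0$. For $b=0$, let $\mathcal A$ be the positive stable variable with
$$
\mathbb Ee^{-z\mathcal A}=\exp\{-a(z/c_\delta)^{1/\alpha}\}.
$$
The critical case of the next lemma has a Galton–Watson counterpart in Kevei and Kubatovics [12, Theorem 6].

**2.2 Lemma.** *If $(b_n)$ is local, then under $\mathbb P_{b_n}$,*
$$
A_T/m\xrightarrow{\mathcal D}\mathcal A,\qquad \sup_{t\le T}Y_t=O_P(T+|b_n|m).
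$$
*In particular, the supremum is $O_P(m)$, and it is $O_P(T)$ if $b=0$.*

**Proof.** Let $b\ge0$. Use (2.1) with $\lambda=0$ and $\lambda'=z/m$, and let $\vartheta>0$ solve $R(\vartheta)=\lambda'$. Convexity of $R$ gives
$$
\vartheta(1-e^{-\lambda't/\vartheta})\le v_t\le\vartheta.
$$
The function $mR(x/T)$ tends to $bx$ if $b>0$ and to $c_\delta x^\alpha$ if $b=0$. Hence $T\vartheta$ tends to $z/b$ or $(z/c_\delta)^{1/\alpha}$, respectively. Since $\lambda'T/\vartheta\asymp T^2/m\to\infty$, the Laplace transforms converge as claimed.

Let $b<0$. Then $\mathbb EY_t\le Ce^{-b_nt}$. Consider an increment after time $u$ of the martingale $e^{b_nt}Y_t-a\int_0^te^{b_nx}dx$. The variance of its continuous part, and the expected sum of $x\wedge x^2$ over its jumps $x$, are both at most $C\int_u^\infty e^{\alpha b_nt}\mathbb EY_t\,dt$. Therefore
$$
\lim_{u\to\infty}\limsup_n\sup_{t\ge u}\mathbb E|e^{b_nt}Y_t-e^{b_nu}Y_u|=0.
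$$
So $e^{b_nT}A_T-e^{b_nu}Y_u/|b|\to0$ in $L^1$ as first $n$ and then $u$ tend to infinity. For fixed $u$, the law of $Y_u$ is continuous in $b$ by (2.1). This proves the first assertion.

Finally, stop the martingale $Y_t+b_nA_t-at$ when $Y$ exceeds $x$ or $A$ exceeds $Km$. This gives
$$
\mathbb P\Big(\sup_{t\le T}Y_t>x,\ A_T\le Km\Big)\le\frac{y_0+aT+|b_n|Km}{x}. \qquad\square
$$

**2.3 Definition.** A *sampling rule* consists of times $0=t_0<t_1<\dots<t_N=T$, with $N<\infty$ almost surely, such that $t_{k+1}$ is a Borel function of $Y_{t_0},\dots,Y_{t_k}$. It has *budget $n$* if $N\le n$, and it is *deterministic* if its times are non-random. Its *gaps* and *exposures* are
$$
\Delta_k=t_{k+1}-t_k,\qquad s_k=\Delta_kY_{t_k}.
$$
We always consider one rule for each $n$. The rules are *fine* if $\max_k\Delta_k\le\bar\Delta_n$ for some non-random $\bar\Delta_n\to0$.

Any rules can be made fine by adding $o(n)$ equidistant times. Sums over $k$ run from $0$ to $N-1$, and $\mathbb E_k$ denotes conditional expectation given the path up to $t_k$.

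We use Lenglart's inequality [11, Lemma I.3.30] in the following form. A sum of non-negative adapted terms is $o_P(1)$, or $O_P(1)$, whenever the sum of their conditional means is. The same holds for martingale differences and the sum of their conditional variances.

**2.4 Lemma.** *For fine rules and local $(b_n)$, under $\mathbb P_{b_n}$,*
$$
\sum_k\mathbb E_k|A_{t_{k+1}}-A_{t_k}-s_k|=o_P(m),\qquad \sum_ks_k=A_T+o_P(m).
$$

**Proof.** By Lemma 2.1, the $k$th term of the first sum is at most $C\Delta_k(\sqrt{s_k}+s_k+\Delta_k)$. Keep only those $k$ for which $s_0+\dots+s_k\le Km$. Their terms add up to at most
$$
C\big(\sqrt{\bar\Delta_nTKm}+\bar\Delta_nKm+\bar\Delta_nT\big)=o(m).
$$
By Lemma 2.2, $\max_ks_k=o_P(m)$. Hence, on the event $\sum_ks_k>Km$, the retained steps alone give $A_T\ge Km-o_P(m)$. Since $A_T=O_P(m)$, it follows that $\sum_ks_k=O_P(m)$. Letting $K\to\infty$ proves both claims. □

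## 3 Fisher information of a single observation

For a random variable $\xi$ with density $f$, let $\mathrm I(\xi)=\int f'^2/f$. Define
$$
J(s)=s^2\,\mathrm I(\sigma W_s+\delta L_s),\qquad J(0)=0,\qquad J_\infty=\mathrm I(\delta L_1).
$$
Thus $J(s)$ is the information about the drift of the Lévy process in one increment of length $s$. See Aït-Sahalia and Jacod [1] for such quantities.

**3.1 Lemma.** *We have $J\asymp\omega$. Moreover, $J(s)\sim s/\sigma^2$ as $s\to0$, $J(s)\sim J_\infty s^{1-\gamma}$ as $s\to\infty$, and*
$$
J(s)\le\frac{s}{\sigma^2+s^\gamma/J_\infty}. \tag{3.1}
$$

**Proof.** The ratio $J(s)/\omega(s)$ is the Fisher information of the density with Laplace transform $e^{\Psi}$, where
$$
\Psi(z)=sR_0(z/q(s))=c_2z^2+c_1z^\alpha,\qquad c_2=\frac{\sigma^2}2(1\wedge s^{-\gamma}),\quad c_1=c_\delta(1\wedge s^{1-\alpha/2}). \tag{3.2}
$$
The pairs $(c_1,c_2)$ lie in a compact subset of $[0,\infty)^2\setminus\{0\}$. By Lemma A.2, the information is positive and continuous on this set. This gives the first three claims. The bound (3.1) is Stam's inequality $1/\mathrm I(\xi+\xi')\ge1/\mathrm I(\xi)+1/\mathrm I(\xi')$ for independent summands [16]. □

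Fix $\Delta>0$ and $y\ge0$. Let $p_b$ be the density of $\mathbb P_{b,y}(Y_\Delta\in\cdot)$ with respect to $\mathbb P_{0,y}(Y_\Delta\in\cdot)$. Integrals of $p_b$ refer to the latter measure, and dots denote derivatives in $b$.

**3.2 Lemma.** *There is a version of $p_b$ that is positive and real analytic in $b$. It satisfies*
$$
\ell_b:=\frac{\dot p_b}{p_b}=\mathbb E_{b,y}(M_\Delta\mid Y_\Delta),\qquad \frac{\ddot p_b}{p_b}=\mathbb E_{b,y}\Big(M_\Delta^2-\frac{A_\Delta}{\sigma^2}\,\Big|\,Y_\Delta\Big).
$$

**Proof.** Fix $b$. For small $\eta>0$, the solution of $u'=-\eta-R(u)$, $u_0=1$, is positive on $[0,\Delta]$. By Itô's formula,
$$
\exp\Big\{-u_{\Delta-t}Y_t+\eta A_t+a\int_0^tu_{\Delta-x}\,dx\Big\}
$$
is a positive local martingale. Hence $\mathbb E_{b,y}e^{-Y_\Delta+\eta A_\Delta}\le1$.

By the Cauchy–Schwarz inequality, $\exp\{-Y_\Delta+\epsilon|M_\Delta|+\epsilon^2A_\Delta/(2\sigma^2)\}$ is then integrable for small $\epsilon$. It dominates $e^{-Y_\Delta}$ times the density (2.2) for all complex $|h|\le\epsilon$. Cover $\mathbb R$ by countably many such discs, and integrate $d\mathbb P_b/d\mathbb P_0$ against a regular conditional law given $Y_\Delta$. □

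Put
$$
i_b=i_b(\Delta,y)=\mathbb E_{b,y}\ell_b^2,\qquad w=w(\Delta,y)=\omega(\Delta(y+\Delta)).
$$

**3.3 Proposition.** *For each $B$ there are $\Delta_0,c_0,c,C>0$ such that the following hold for $|b|,|b'|\le B$, $\Delta\le\Delta_0$ and $y\ge0$, where $\theta=|b'-b|\sqrt w$.*

*(i) $\int\sqrt{p_bp_{b'}}\le(1+\theta^2)^{-c_0}$.*

*(ii) $cw\le i_b\le Cw$ and $\int|\ddot p_b|\le Cw$.*

*(iii) Along any sequence of $(b,\Delta,y)$ with $\Delta\to0$, the variables $\ell_b^2/w$ are uniformly integrable. If also $y/\Delta\to\infty$, then $i_b/J(\Delta y)\to1$.*

*(iv) Along any sequence with $\Delta\to0$ and $\theta\to0$,*
$$
\mathbb E_{b,y}\Big(\sqrt{p_{b'}/p_b}-1-\tfrac12(b'-b)\ell_b\Big)^2=o(\theta^2).
$$

**Proof.** *Part (i) and the lower bound in (ii).* Let $b<b'$, $\bar s=\Delta(y+\Delta)$ and $\lambda=1/q(\bar s)\le1/\Delta$. On $[0,\Delta]$ we have $|R'(v_t)|\le C/\Delta$ and $v_t\asymp\lambda$. Consequently,
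$$
-\partial_bv_t=\int_0^tv_u\exp\Big\{-\int_u^tR'(v_x)\,dx\Big\}du\ge ct\lambda,\qquad -\partial_b\Phi_b(\lambda)\ge c\sqrt w.
$$
Let $U=\exp\{-\lambda Y_\Delta+\Phi_{b'}(\lambda)\}$. Then $\mathbb E_{b'}U=1$ and $\mathbb E_bU\le e^{-c\theta}$. By Lemma 2.1, $\mathbb E_bU^2\le\mathbb E_{b'}U^2\le C$. The Cauchy–Schwarz inequality gives
$$
1-e^{-c\theta}\le C\|\sqrt{p_b}-\sqrt{p_{b'}}\|_2,\qquad c\sqrt w\le\mathbb E_{b'}(U\ell_{b'})\le C\sqrt{i_{b'}}.
$$
The second bound is the lower bound in (ii). The first gives $\int\sqrt{p_bp_{b'}}\le1-c(1\wedge\theta^2)$.

The two means of $Y_\Delta$ differ by at least $c\theta q(\bar s)$. Split the integral at their midpoint, and use Lemma 2.1 with Markov's inequality. This gives $\int\sqrt{p_bp_{b'}}\le C\theta^{-1/2}$. Together these bounds prove (i).

*The upper bounds in (ii), and part (iii).* It suffices to consider sequences with $\Delta\to0$, and we may pass to subsequences. Lemmas 2.1 and 3.2 and the Burkholder–Davis–Gundy inequality give
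$$
\|\ell_b^2\|_{L^{\alpha'}(\mathbb P_{b,y})}+\|\ddot p_b/p_b\|_{L^{\alpha'}(\mathbb P_{b,y})}\le C\bar s. \tag{3.3}
$$
If $y/\Delta$ is bounded, then eventually $w=\bar s$, and (3.3) is enough.

Suppose that $y/\Delta\to\infty$. Put $s=\Delta y$ and $\varepsilon=\Delta/\sqrt{\omega(s)}$. Then $w\sim\omega(s)$, $\varepsilon\to0$ and $s/\omega(s)\le\varepsilon^{-C}$. We may assume that the coefficients in (3.2) converge.

By Lemma B.1, the event $\{Y_\Delta\le q(s)\}$ has probability at most $Ce^{-c/\varepsilon}$. By (3.3) and Hölder's inequality, it contributes $o(w)$ to $i_b$ and to $\int|\ddot p_b|$. On its complement, Lemmas B.1 and A.1 give the bound on $\int|\ddot p_b|$, the uniform integrability, and $i_b/\omega(s)\to\int f'^2/f$, with $f$ as in Lemma B.1. By Lemma A.2, $J(s)/\omega(s)$ has the same limit.

*Part (iv).* Let $\Xi$ be the expression being squared. By (ii) and Taylor's formula,
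$$
p_{b'}/p_b=1+(b'-b)\ell_b+O_P(\theta^2),
$$
so $\Xi=O_P(\theta^2)$. Thus $E=\{|\Xi|>\theta^{3/2}\}$ satisfies $\mathbb P_b(E)\to0$. Since $\int|p_u-p_b|\le C\theta$ for $u$ between $b$ and $b'$, also $\sup_u\mathbb P_u(E)\to0$. By (iii),
$$
\int_E(\sqrt{p_{b'}}-\sqrt{p_b})^2\le\frac{(b'-b)^2}4\sup_u\mathbb E_u(\ell_u^2;E)=o(\theta^2).
$$
Hence $\mathbb E_b(\Xi^2;E)=o(\theta^2)$, while $\Xi^2\le\theta^3$ outside $E$. □

## 4 Existence and asymptotic expansion of the MLE

Let $\Theta$ be a compact interval with $b$ in its interior. By the strong Markov property, the likelihood of the sample is the product of the densities of Lemma 3.2, the $k$th factor being taken with $(\Delta,y)=(\Delta_k,Y_{t_k})$. It is continuous in the parameter, so it attains its maximum on $\Theta$. The MLE $\hat b_n$ is any measurable maximizer.

Write $w_k$ and $\ell_k$ for the values of $w$ and $\ell_b$ in step $k$. The *information in the sample* is
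$$
\mathcal I_n=\sum_ki_b(\Delta_k,Y_{t_k}).
$$
Given $\rho_n\to\infty$, let $Z_n(h)$ be the likelihood ratio of $b+h/\rho_n$ to $b$, and put
$$
x_k=w_k/\rho_n^2,\qquad S_n=\rho_n^{-1}\sum_k\ell_k,\qquad I_n=\mathcal I_n/\rho_n^2.
$$
The next proof adapts standard arguments of Swensen [17], Ibragimov and Has'minskii [10], and Le Cam and Yang [13].

**4.1 Proposition.** *Consider fine rules with $\sum_kx_k=O_P(1)$ under $\mathbb P_b$.*

*(i) We have $\lim_{h\to0}\limsup_n\mathbb E_b|Z_n(h)-1|=0$.*

*Assume also that $\max_kx_k=o_P(1)$.*

*(ii) The sequence $(S_n,I_n)$ is tight and, locally uniformly in $h$,*
$$
\log Z_n(h)=hS_n-\tfrac12h^2I_n+o_P(1). \tag{4.1}
$$

*(iii) If $1/\sum_kx_k=O_P(1)$, then $\rho_n(\hat b_n-b)=S_n/I_n+o_P(1)=O_P(1)$.*

*(iv) Suppose that the two assumptions of (ii) also hold under $\mathbb P_{b+h_n/\rho_n}$ for every bounded $(h_n)$. Then the corresponding laws of the sample are contiguous to those under $\mathbb P_b$. If, moreover, $I_n\xrightarrow{\mathcal D}\mathcal A$ under all these sequences, then under $\mathbb P_b$,*
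$$
(S_n,I_n)\xrightarrow{\mathcal D}(\sqrt{\mathcal A}\,\mathcal N,\mathcal A),
$$
*where $\mathcal N$ is standard normal and independent of $\mathcal A$.*

**Proof.** (i) Let $\tilde Z_n(h)$ be the product of those factors of $Z_n(h)$ for which $x_0+\dots+x_k\le K$. This is the likelihood ratio of a stopped sample. The scores are orthogonal martingale differences under their own parameter, so Proposition 3.3(ii) gives
$$
\mathbb E_b\Big(\partial_h\sqrt{\tilde Z_n(h)}\Big)^2\le CK\qquad\text{whenever } b+h/\rho_n\in\Theta. \tag{4.2}
$$
The claim follows, since
$$
\mathbb E_b|Z_n(h)-1|=2\mathbb E_b(1-Z_n(h))^+\le2\mathbb P_b\Big(\sum_kx_k>K\Big)+C|h|\sqrt K.
$$

(ii) Let $d_k=\ell_k/\rho_n$, and let $1+\xi_k$ be the square root of the $k$th factor of $Z_n(h)$. By Proposition 3.3(iii) and (iv), for every $\eta>0$,
$$
\sum_k\mathbb E_k(d_k^2;|d_k|>\eta)=o_P(1),\qquad \sum_k\mathbb E_k(\xi_k-hd_k/2)^2=o_P(1).
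$$
Also $I_n=O_P(1)$ and $\sum_k\mathbb E_k(d_k^4;|d_k|\le\eta)\le\eta^2I_n$. Lenglart's inequality now gives $S_n=O_P(1)$, $\max_k|\xi_k|=o_P(1)$, and
$$
\sum_k(\xi_k-\mathbb E_k\xi_k)=\frac h2S_n+o_P(1),\qquad \sum_k\xi_k^2=\frac{h^2}4I_n+o_P(1).
$$
Since $\mathbb E_k(1+\xi_k)^2=1$, we have $2\sum_k\mathbb E_k\xi_k=-h^2I_n/4+o_P(1)$. Expanding $2\sum_k\log(1+\xi_k)$ proves (4.1) for each $h$. By (4.2), the functions $\sqrt{Z_n}$ are equicontinuous in probability on compact sets, which gives local uniformity.

(iii) For suitable $K$ and $\eta$, the event
$$
\Omega_n=\Big\{2\eta/c_0\le\sum_kx_k\le K,\ \max_kx_k\le\eta\Big\}
$$
has probability as close to one as we wish, for large $n$. By Proposition 3.3(i) and concavity of the logarithm, on $\Omega_n$ we have
$$
\prod_k\mathbb E_k(1+\xi_k)\le\prod_k(1+h^2x_k)^{-c_0}\le(1+\eta h^2)^{-2}.
$$
The quotient of $\sqrt{Z_n(h)}$ by the first product has mean at most one. Therefore
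$$
\mathbb E_b\big(\sqrt{Z_n(h)};\Omega_n\big)\le(1+\eta h^2)^{-2}.
$$
On any interval $D$ of length at least one,
$$
\sup_DZ_n^{3/4}\le\int_DZ_n^{1/4}\Big(\sqrt{Z_n}+\tfrac32\big|\partial_h\sqrt{Z_n}\big|\Big)dh.
$$
By the Cauchy–Schwarz inequality and (4.2), for large $n$,
$$
\mathbb E_b\Big(\sup_{|h|\ge H,\ b+h/\rho_n\in\Theta}Z_n(h)^{3/4};\ \Omega_n\Big)\le C(1+\sqrt K)\int_H^\infty\frac{dh}{1+\eta h^2}.
$$
As $Z_n(0)=1$, the sequence $\rho_n(\hat b_n-b)$ is tight. Since $I_n\ge c\sum_kx_k$, the claim follows by maximizing (4.1).

(iv) The expansion in (ii), with the two parameters interchanged, shows that $\log Z_n(h_n)$ is also tight under $\mathbb P_{b+h_n/\rho_n}$. This gives contiguity. Let $(S,I)$ be a subsequential limit of $(S_n,I_n)$ under $\mathbb P_b$. By Le Cam's third lemma and the hypothesis,
$$
\mathbb E\big(g(I)e^{hS-h^2I/2}\big)=\mathbb Eg(I)
$$
for all $h$ and all bounded continuous $g$. Hence, given $I$, the variable $S$ is centered normal with variance $I$. □

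## 5 Optimal rate of convergence

Define
$$
r_n^2=nJ(m/n)\asymp n\,\omega(m/n),
$$
which agrees with (1.2). For large $n$ we have $T\vee\omega(m)\le n\omega(m/n)\le m$. For $b=0$, $r_n^2\asymp T^\alpha\wedge n^\gamma T^{2\alpha-2}$. Consequently, in all three cases, $b+h_n/r_n$ and $b+h_n/\sqrt m$ are local whenever $(h_n)$ is bounded.

**5.1 Lemma.** *For fine rules and local $(b_n)$, the following hold under $\mathbb P_{b_n}$.*

*(i) $\max_kw_k=o_P(r_n^2)$.*

*(ii) If $\rho_n^2\ge cT$ and $\sum_k\omega(s_k)=O_P(\rho_n^2)$, then*
$$
\sum_kw_k=O_P(\rho_n^2),\qquad \mathcal I_n=\sum_kJ(s_k)+o_P(\rho_n^2).
$$

*(iii) The assumptions of (ii) hold for $\rho_n^2=m$. If $N=O_P(n)$, they also hold for $\rho_n=r_n$.*

**Proof.** By Lemma 2.2, $\max_kw_k=\omega(o_P(m))=o_P(\omega(m))$, which gives (i).

Next, $w_k\le\omega(s_k)+\Delta_k^2$. By Proposition 3.3, for each $\eta>0$ and large $n$,
$$
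|i_b(\Delta_k,Y_{t_k})-J(s_k)|\le\eta\,\omega(s_k)+C_\eta\Delta_k^2.
$$
Since $\sum_k\Delta_k^2\le T\bar\Delta_n$, this proves (ii).

For (iii), combine Lemmas 2.2 and 2.4 with $\omega(s)\le s$ and with Jensen's inequality $\sum_k\omega(s_k)\le N\omega(\sum_ks_k/N)$. □

**5.2 Definition.** Let $\nu=\lfloor n/3\rfloor$. Form a grid from those of the points $iT/\nu$ and $T+1-\nu/i$, $1\le i\le\nu$, that lie in $(0,T]$. Suppose that $l$ of the times $t_1,\dots,t_k$ are off this grid. The *universal rule* takes $t_{k+1}$ to be the smaller of the next grid point and
$$
t_k+\frac{T^\alpha}{(\nu-l)Y_{t_k}},
$$
where division by zero gives $+\infty$.

This rule is fine, has budget $n$, and does not depend on $b$.

**5.3 Theorem.** *Let $b\in\mathbb R$, $T\to\infty$ and $T/n\to0$.*

*(i) For any sampling rules with budget $n$ and any estimators $\tilde b_n$ based on them,*
$$
\liminf_{h\downarrow0}\ \liminf_{n\to\infty}\ \max_{b'\in\{b,\,b+2h/r_n\}}\mathbb P_{b'}\big(r_n|\tilde b_n-b'|\ge h\big)\ge\frac12. \tag{5.1}
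$$

*(ii) For the universal rule and every sequence $b_n=b+O(1/r_n)$, we have $r_n(\hat b_n-b_n)=O_P(1)$ under $\mathbb P_{b_n}$.*

**Proof.** (i) Add the times $iT/n$ to the rules. They become fine, with $N\le2n$. By Lemma 5.1, Proposition 4.1(i) applies with $\rho_n=r_n$. The two events $\{r_n|\tilde b_n-b'|<h\}$ are disjoint, so the two probabilities in (5.1) add up to at least $1-\frac12\mathbb E_b|Z_n(2h)-1|$. This proves (5.1).

(ii) We first show that, for every $\eta>0$,
$$
\lim_{K\to\infty}\limsup_n\mathbb P_b\Big(\sum_ks_k\mathbf 1_{\{s_k>Km/n\}}>\eta m\Big)=0. \tag{5.2}
$$

*Subcritical case.* For large $n$, the inequality $s_k>KT/n$ forces $Y_{t_k}>K/4$. By Jensen's inequality,
$$
\Delta_kY_{t_k}^{\alpha'}\le C\,\mathbb E_k\int_{t_k}^{t_{k+1}}Y_t^{\alpha'}dt.
$$
By Lemma 2.1, the sum in (5.2) therefore has mean at most $CK^{1-\alpha'}T$.

*Critical case.* Let $l^*$ be the total number of off-grid observations. The steps ending at these times have exposures $T^\alpha/(\nu-l)$, $0\le l<l^*$. Thus
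$$
\log\frac{\nu+1}{\nu-l^*+1}\le T^{-\alpha}\sum_ks_k=O_P(1).
$$
It follows that $\max_ks_k\le T^\alpha/(\nu-l^*)=O_P(m/n)$.

*Supercritical case.* The variable $V^*=\sup_te^{bt}Y_t$ is finite. Fix $u>0$. For large $n$, steps starting in $[T-u,T]$ have gaps at most $2(1+u)^2/\nu$, and hence exposures at most $CV^*(1+u)^2m/n$. The earlier steps have total exposure at most $CV^*e^{bu}m$. Choosing first $u$ and then $K$ large proves (5.2).

By (5.2) and Lemmas 2.2 and 2.4, we can choose $\eta>0$ and $K\ge1$ so that, with probability as close to one as we wish, the steps with $s_k\le Km/n$ have total exposure at least $\eta m$. Since $\omega(s)/s$ is non-increasing, on this event
$$
\sum_kw_k\ge\eta m\,\frac{\omega(Km/n)}{Km/n}\ge\frac{c\eta}K\,r_n^2.
$$
Lemma 5.1 supplies the other assumptions of Proposition 4.1(iii), so $r_n(\hat b_n-b)=O_P(1)$ under $\mathbb P_b$. The contiguity in Proposition 4.1(iv) transfers this to $\mathbb P_{b_n}$. □

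We now turn to constants, allowing a random number of observations. Let $\bar J$ be the least concave majorant of $J$. By (3.1),
$$
J(s)\le\bar J(s)\le(s/\sigma^2)\wedge J_\infty s^{1-\gamma},
$$
so $\bar J(s)/J(s)\to1$ as $s\to0$ and as $s\to\infty$.

The *equal exposure rule* with exposure $s$ and maximal gap $\bar\Delta_n$ is given by
$$
\Delta_k=\min\{s/Y_{t_k},\ \bar\Delta_n,\ T-t_k\}.
$$

**5.4 Theorem.** *Let $b\in\mathbb R$, $T\to\infty$ and $T/n\to0$. The following hold under $\mathbb P_b$.*

*(i) All fine rules with $N=O_P(n)$ satisfy*
$$
\mathcal I_n\le N\bar J(A_T/N)+o_P(r_n^2). \tag{5.3}
$$

*(ii) Consider the equal exposure rule with $s=m/n$, $\bar\Delta_n\to0$ and $T/\bar\Delta_n=o(n)$. Then $N/n\xrightarrow{\mathcal D}\mathcal A$, and the model is locally asymptotically mixed normal with rate $r_n$ and information $\mathcal A$. Moreover,*
$$
r_n(\hat b_n-b)\xrightarrow{\mathcal D}\frac{\mathcal N}{\sqrt{\mathcal A}},\qquad \sqrt{NJ(s)}\,(\hat b_n-b)\xrightarrow{\mathcal D}\mathcal N.
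$$
*If $\bar J(s)/J(s)\to1$, in particular if $m/n\to0$ or $m/n\to\infty$, this rule gives equality in (5.3).*

**Proof.** (i) Jensen's inequality gives
$$
\sum_kJ(s_k)\le N\bar J\Big(\sum_ks_k/N\Big)=O_P(r_n^2).
$$
We have $\sum_ks_k/A_T\to1$ in probability, and $\bar J(\lambda x)\le(1\vee\lambda)\bar J(x)$. Now apply Lemma 5.1.

(ii) Work under $\mathbb P_{b+h_n/r_n}$ with $(h_n)$ bounded. All exposures are at most $s$, and all but at most $1+T/\bar\Delta_n=o(n)$ of them equal $s$. Lemmas 2.4 and 5.1 give, with $\rho_n=r_n$,
$$
I_n=N/n+o_P(1)=A_T/m+o_P(1).
$$
By Lemma 2.2, the limit law is that of $\mathcal A$, whatever $(h_n)$ is. Proposition 4.1(ii)–(iv) gives the distributional assertions. Finally, $\mathcal I_n=NJ(s)+o_P(r_n^2)$ and $A_T/N=s(1+o_P(1))$, which proves the last claim. □

## 6 Recovering the MLE based on continuous time observations

By (2.2) and Lemma 2.2, $\hat b^{\,c}_T-b=O_P(m^{-1/2})$. We say that sampling rules *recover* $\hat b^{\,c}_T$ at $b$ if there are functions $\tilde b_n$ of the sample such that
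$$
\sqrt m\,(\tilde b_n-\hat b^{\,c}_T)\to0\qquad\text{in $\mathbb P_b$-probability.}
$$

**6.1 Proposition.** *Fine rules recover $\hat b^{\,c}_T$ at $b$ if and only if*
$$
\sum_ks_k\mathbf 1_{\{s_k>\eta\}}=o_P(m)\qquad\text{for every }\eta>0. \tag{6.1}
$$
*In that case one can take $\tilde b_n=\hat b_n$.*

**Proof.** Take $\rho_n^2=m$. By Lemmas 2.4 and 5.1, the expansion (4.1) holds, and
$$
D_n:=\frac{A_T}{\sigma^2m}-I_n=\frac1m\sum_k\Big(\frac{s_k}{\sigma^2}-J(s_k)\Big)+o_P(1).
$$
By Lemma 3.1, the function $\sigma^{-2}-J(s)/s$ is non-negative and bounded, tends to zero as $s\to0$, and is bounded away from zero on each $[\eta,\infty)$. So (6.1) is equivalent to $D_n=o_P(1)$.

Suppose that $D_n=o_P(1)$. By Lemma 3.2, the martingale differences $M_{t_{k+1}}-M_{t_k}-\ell_k$ have conditional variances
$$
\sigma^{-2}\mathbb E_k(A_{t_{k+1}}-A_{t_k})-i_b(\Delta_k,Y_{t_k}).
$$
By Lemma 2.4, their sum is $mD_n+o_P(m)$. Hence $S_n=M_T/\sqrt m+o_P(1)$. Proposition 4.1(iii) and (2.2) give $\sqrt m(\hat b_n-\hat b^{\,c}_T)=o_P(1)$.

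Conversely, suppose that the rules recover $\hat b^{\,c}_T$. By Lemma 2.4 and (2.2), both $A_T/m$ and $M_T/\sqrt m$ differ by $o_P(1)$ from functions of the sample. So does the likelihood ratio of the whole path,
$$
\Lambda_n(h)=\exp\Big\{\frac{hM_T}{\sqrt m}-\frac{h^2A_T}{2\sigma^2m}\Big\}.
$$
By Lemma 2.2 and (2.2), $\log\Lambda_n(h)$ is tight under both $\mathbb P_b$ and $\mathbb P_{b+h/\sqrt m}$. Thus $\Lambda_n(h)$ is uniformly integrable under $\mathbb P_b$. It is therefore close in $L^1$ to its conditional expectation given the sample, which is $Z_n(h)$. Take logarithms, use (4.1), and add the resulting relations for $h=1$ and $h=-1$. This gives $D_n=o_P(1)$. □

**6.2 Theorem.** *Let $b\in\mathbb R$, $T\to\infty$ and $T/n\to0$. There are rules with budget $n$ that recover $\hat b^{\,c}_T$ at $b$ if and only if $n/m\to\infty$. In that case the MLE under the universal rule recovers it.*

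**Proof.** If $n/m\to\infty$, then (5.2) implies (6.1).

Conversely, suppose that some rules recover $\hat b^{\,c}_T$ and that $n\le Cm$ along a subsequence. Make the rules fine, with $N\le2n$. By (6.1), $\sum_ks_k\le2C\eta m+o_P(m)$. Hence $\mathcal A\le2C\eta$ almost surely for every $\eta>0$, which is impossible. □

**6.3 Remark.** If $n/m\to\infty$, the equal exposure rule satisfies (6.1), and $r_n^2\sim m/\sigma^2$. For $b=0$, Theorem 5.4 therefore gives
$$
T^{\alpha/2}\,\hat b^{\,c}_T\xrightarrow{\mathcal D}\frac{\sigma\mathcal N}{\sqrt{\mathcal A}},\qquad \frac{\sqrt{A_T}}{\sigma}\,\hat b^{\,c}_T\xrightarrow{\mathcal D}\mathcal N.
$$
This is the limit law asked for in [2, Section 6].

## 7 Deterministic sampling in the critical case

Let $b=0$ and $\kappa=T^2/n$. Define
$$
\tilde r_n^2=n\int_0^T\omega(Tx/n)\,x^{\alpha-3}dx=T^\alpha\int_0^1\big(1\wedge(\kappa u)^{-\gamma}\big)u^{\alpha-2}du.
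$$
If $\kappa$ is bounded, then $\tilde r_n^2\asymp T^\alpha$. Since $\gamma=\alpha-1$ exactly when $\alpha=\sqrt2$, for $\kappa\to\infty$ we have
$$
\tilde r_n^2\asymp\begin{cases}T^\alpha\kappa^{1-\alpha},&\alpha<\sqrt2,\\ T^\alpha\kappa^{1-\alpha}\log\kappa,&\alpha=\sqrt2,\\ T^\alpha\kappa^{1-2/\alpha},&\alpha>\sqrt2.\end{cases} \tag{7.1}
$$
As $\kappa=o(T)$, we have $\tilde r_n^2\ge c(T\vee T^{\alpha-\gamma})$. Since $\alpha-\gamma>2(\alpha-1)$, sequences $b_n=O(1/\tilde r_n)$ are local.

**7.1 Lemma.** *(i) Let $b_n\to0$ be local and $K\ge1$. For large $n$, all $t\ge0$ and $0<x\le KT$,*
$$
\mathbb E_{b_n}(Y_t;Y_t\le x)\le Cx^{\alpha-1}.
$$
*Under $\mathbb P_0$ this holds for all $x>0$.*

*(ii) If $\lambda\to0$ and $\lambda T\to\infty$, then*
$$
H(\lambda):=\frac{\lambda^{\alpha-1}}T\int_0^TY_te^{-\lambda Y_t}dt\longrightarrow\frac a{c_\delta}\qquad\text{in }L^1(\mathbb P_0).
$$

**Proof.** If $R(\lambda)>0$, then $\partial_\lambda v_t=R(v_t)/R(\lambda)\in[0,1]$ and $\int_0^tR(v_u)\,du\le\lambda$. Thus
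$$
\mathbb E(Y_te^{-\lambda Y_t})\le\Phi'_{b_n}(\lambda)\le y_0+a\lambda/R(\lambda). \tag{7.2}
$$
For large $n$ and $\lambda\ge1/(KT)$ we have $R(\lambda)\ge c_\delta\lambda^\alpha/2$. If $b_n=0$, this holds for all $\lambda$. Taking $\lambda=1/x$ proves (i) for $x\ge1$, and the case $x<1$ is trivial.

Under $\mathbb P_0$, Itô's formula gives
$$
R_0(\lambda)\int_0^TY_te^{-\lambda Y_t}dt=a\lambda\int_0^Te^{-\lambda Y_t}dt+e^{-\lambda Y_T}-e^{-\lambda y_0}-M^\lambda_T,
$$
where the martingale $M^\lambda$ has bracket $(R_0(2\lambda)-2R_0(\lambda))\int_0^\cdot Y_te^{-2\lambda Y_t}dt$. By (7.2), for $\lambda\le1$,
$$
\mathbb E(M_T^\lambda)^2\le C\lambda T,\qquad \sup_t\mathbb E(1-e^{-\lambda Y_t})\le C\lambda^{2-\alpha}.
$$
Division by $\lambda T$ proves (ii). □

**7.2 Theorem.** *Let $b=0$, $T\to\infty$ and $T/n\to0$.*

*(i) For deterministic rules with budget $n$, the lower bound (5.1) holds with $\tilde r_n$ in place of $r_n$.*

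*(ii) For the equidistant rule $t_k=kT/n$ and every sequence $b_n=O(1/\tilde r_n)$, we have $\tilde r_n(\hat b_n-b_n)=O_P(1)$ under $\mathbb P_{b_n}$.*

*(iii) There are deterministic rules with budget $n$ that recover $\hat b^{\,c}_T$ at $0$ if and only if $n/T^2\to\infty$.*

**Proof.** (i) Make the rules fine, with $N\le2n$, and let $b_n\to0$ be local. Lemma 7.1(i) and a dyadic decomposition give
$$
\mathbb E_{b_n}\big(\omega(s_k);Y_{t_k}\le KT\big)\le C\int_0^{KT}\omega(\Delta_kx)\,x^{\alpha-3}dx.
$$
By concavity, $\sum_k\omega(\Delta_kx)\le2n\,\omega(Tx/n)$. So these expectations add up to at most $CK^{\alpha-1}\tilde r_n^2$. Since $\sup_{t\le T}Y_t=O_P(T)$, Lemma 5.1(ii) yields
$$
\sum_kw_k=O_P(\tilde r_n^2)\qquad\text{under }\mathbb P_{b_n}. \tag{7.3}
$$
Now argue as in Theorem 5.3(i).

(ii) Put $\Delta=T/n$. Under every local sequence, (7.3) holds and $\max_kw_k=O_P(\omega(\kappa))$. Also $\omega(\kappa)/\tilde r_n^2\le C\kappa T^{-\alpha}\to0$. By Proposition 4.1(iii) and (iv), it remains to prove
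$$
\tilde r_n^2\Big/\sum_kw_k=O_P(1)\qquad\text{under }\mathbb P_0. \tag{7.4}
$$
Passing to subsequences, we may assume that $\kappa$ is bounded or tends to infinity.

Suppose that $\kappa$ is bounded or $\alpha>\sqrt2$. Then $\tilde r_n^2\asymp T^\alpha(1+\kappa)^{-\gamma}$. Since $\max_ks_k=O_P(\kappa)$, (7.4) follows from Lemmas 2.2 and 2.4 and the inequality
$$
\sum_kw_k\ge\big(1+\max_ks_k\big)^{-\gamma}\sum_ks_k.
$$

Suppose that $\kappa\to\infty$ and $\alpha\le\sqrt2$. Using $\omega(s)\ge cs\int_0^1z^{\gamma-1}e^{-zs}dz$, we obtain
$$
Q:=\frac1\Delta\int_0^T\omega(\Delta Y_t)\,dt\ge cT^\alpha\kappa^{1-\alpha}\int_{\kappa^{-1/2}}^1z^{\gamma-\alpha}H(z\Delta)\,dz.
$$
By Lemma 7.1(ii), $H(z\Delta)\to a/c_\delta$ in $L^1$, uniformly over this range of $z$. By (7.1), $\mathbb P_0(Q\ge c\tilde r_n^2)\to1$ for some $c>0$.

By Jensen's inequality, the part of $Q$ coming from step $k$ has conditional mean at most $Cw_k$. Stopping just before the partial sums of $w_k$ exceed $\eta\tilde r_n^2$, and using Markov's inequality, we get
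$$
\mathbb P_0\Big(Q\ge c\tilde r_n^2,\ \sum_kw_k\le\eta\tilde r_n^2\Big)\le C\eta.
$$
This proves (7.4).

(iii) If $\kappa\to0$, the equidistant rule has $\max_ks_k=o_P(1)$, so (6.1) holds.

Conversely, suppose that deterministic rules recover $\hat b^{\,c}_T$ and that $n\le CT^2$ along a subsequence. Make them fine, with $N\le2n$. By Lemma 7.1(i) and concavity,
$$
\mathbb E_0\sum_ks_k\mathbf 1_{\{s_k\le\eta\}}\le C\eta^{\alpha-1}\sum_k\Delta_k^{2-\alpha}\le C\eta^{\alpha-1}n^{\alpha-1}T^{2-\alpha}\le C\eta^{\alpha-1}T^\alpha.
$$
By (6.1), the sum on the left, divided by $T^\alpha$, converges in law to $\mathcal A$. Fatou's lemma gives $\mathbb E\mathcal A\le C\eta^{\alpha-1}$ for all $\eta>0$, a contradiction. □

**7.3 Remark.** Comparing (1.2) with (7.1), we see that $\tilde r_n/r_n\to0$ whenever $n=o(T^2)$. If $n\asymp T^p$ with $1<p<2$, the ratio decays polynomially, for every $\alpha\in(1,2)$. For example, take $\alpha=3/2$ and $n\asymp T^{3/2}$. The universal rule has error of order $T^{-3/4}$, as does the whole path. The best deterministic rule has error of order $T^{-2/3}$.

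## Appendices

## A Convergence of Fisher information

Bobkov, Chistyakov and Götze [6] controlled Fisher information through derivatives of densities to prove convergence to non-extremal stable laws. Our limits include extremal stable laws, and the parameter is not a location parameter. We use the following variant, based on the inequality of Glaeser [9]. Dots denote derivatives in $\theta$, and $0/0=0$.

**A.1 Lemma.** *Let $f$ be a smooth, almost everywhere positive density with $f',f'',f'''\in L^1$. Let $g_n(\theta,x)\ge0$ be $C^3$ in $\theta\in[-1,1]$, with*
$$
\sup_{|\theta|\le1}\big\|\partial_\theta^kg_n(\theta,\cdot)-f^{(k)}(\cdot+\theta)\big\|_1\to0,\qquad k=0,1,2,3. \tag{A.1}
$$
*Then, at $\theta=0$, we have $\dot g_n^2/g_n\to f'^2/f$ in $L^1$, and*
$$
\lim_{K\to\infty}\limsup_n\int_{\{|\dot g_n|>Kg_n\}}\dot g_n^2/g_n=0.
$$

**Proof.** Let $g\ge0$ on $[-1,1]$ and $D=\sup|\ddot g|$. For $0\le t\le1$, Taylor's formula gives $t|\dot g(0)|\le g(0)+Dt^2/2$. Choosing $t=|\dot g(0)|/(D+|\dot g(0)|)$ yields $\dot g(0)^2\le2g(0)(D+|\dot g(0)|)$. Hence, at $\theta=0$,
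$$
\frac{\dot g_n^2}{g_n}\le2\Big(|\dot g_n|+|\ddot g_n|+\int_{-1}^1|\partial_\theta^3g_n|\,d\theta\Big).
$$
The right side converges in $L^1$. Every subsequence has a further subsequence along which $g_n\to f$ and $\dot g_n\to f'$ almost everywhere. Both claims follow from the generalized dominated convergence theorem. □

We shall also use the following consequence of the Cauchy–Schwarz inequality and Plancherel's theorem:
$$
\|g\|_1\le C\big(\|\hat g\|_2+\|\hat g'\|_2\big). \tag{A.2}
$$

**A.2 Lemma.** *For $(c_1,c_2)\in[0,\infty)^2\setminus\{0\}$, the density with Laplace transform $\exp(c_2z^2+c_1z^\alpha)$ has the properties required of $f$ in Lemma A.1. Its Fisher information is finite, positive and continuous in $(c_1,c_2)$.*

**Proof.** Its Fourier transform has modulus $\exp\{-c_2\xi^2-c_1|\cos(\pi\alpha/2)||\xi|^\alpha\}$. So the density is real analytic, and hence positive almost everywhere. By (A.2), the density and each of its derivatives lie in $L^1$ and depend continuously on $(c_1,c_2)$ in that norm. Apply Lemma A.1 to the translates. □

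## B Fourier estimates for the transition law

**B.1 Lemma.** *Consider a sequence with $b$ bounded, $\Delta\to0$ and $y/\Delta\to\infty$. Put*
$$
s=\Delta y,\qquad q=q(s),\qquad \varepsilon=q/y=\Delta/\sqrt{\omega(s)}.
$$
*Suppose that the function $\Psi$ in (3.2) converges to $\Psi_*$, and let $f$ be the density with Laplace transform $e^{\Psi_*}$.*

*Under $\mathbb P_{b+\theta/\sqrt{\omega(s)},\,y}$, the law of $\zeta=(Y_\Delta-ye^{-b\Delta})/q$, restricted to $\{Y_\Delta>q\}$, has a Lebesgue density that is smooth in $\theta$ and satisfies (A.1). Moreover, $\mathbb P_{b,y}(Y_\Delta\le q)\le Ce^{-c/\varepsilon}$.*

**Proof.** We have $\varepsilon\to0$, $\Delta/q\le\sqrt{\Delta/y}\to0$, and eventually $1/c_2\le\varepsilon^{-C}$. Put $\beta=b\Delta+\varepsilon\theta$. Rescaling (2.1) shows that $\mathbb Ee^{-zY_\Delta/q}=e^{\tilde G(\theta,z)}$, where
$$
\tilde G=-\frac{u_1}\varepsilon-\frac{a\Delta}q\int_0^1u_t\,dt,\qquad u'=-\beta u-\varepsilon\Psi(u),\quad u_0=z.
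$$
The corresponding exponent for $\zeta$ is $G=\tilde G+e^{-b\Delta}z/\varepsilon$. By variation of constants,
$$
G=\frac{e^{-b\Delta}-e^{-\beta}}\varepsilon z+\int_0^1e^{-\beta(1-t)}\Psi(u_t)\,dt-\frac{a\Delta}q\int_0^1u_t\,dt. \tag{B.1}
$$

*Step 1: analytic continuation.* Choose $\eta>0$ such that
$$
\phi_0:=(2-\alpha)(\pi/2+\eta)+\eta<\pi/2-\eta.
$$
Let $z$ lie in the sector $\Sigma=\{z\ne0:|\arg z|<\pi/2+\eta\}$, and let $\theta$ be complex with $|\theta|\le2$. The function $\varphi_t=e^{-\beta t}/u_t$ solves
$$
\varphi'=\varepsilon\big(c_2e^{-\beta t}+c_1e^{-(\alpha-1)\beta t}\varphi^{2-\alpha}\big),\qquad \varphi_0=1/z.
$$
For small $\varepsilon$, both summands have argument in $[-\phi_0,\phi_0]$ as long as $\varphi\in\Sigma$. These directions and $\varphi_0$ generate a convex cone in $\Sigma\cup\{0\}$ whose opening is bounded away from $\pi$. With $D_t=\int_0^t|\varphi'|$, it follows that
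$$
|\varphi_t|\asymp|z|^{-1}+D_t,\qquad |\varphi'_t|\asymp\varepsilon\big(c_2+c_1|\varphi_t|^{2-\alpha}\big). \tag{B.2}
$$
The solution thus stays in this cone, away from zero, and does not explode. It exists on $[0,1]$ and is holomorphic in $(\theta,z)$, and
$$
|u_t|\le\frac{C}{|z|^{-1}+\varepsilon c_2t}.
$$
Consequently,
$$
|G|\le C(|z|+|z|^2),\qquad |\tilde G|\le\varepsilon^{-C}\log(2+|z|). \tag{B.3}
$$
By Cauchy's estimates, for $|\theta|\le1$ and $z=\mathrm i\xi$, the same bounds hold for the first three $\theta$-derivatives. They also hold, with an extra factor $C/|\xi|$, after one further derivative in $\xi$.

By (B.1), $G\to\theta z+\Psi_*(z)$ locally uniformly, together with its derivatives. For real $\theta$, the Laplace formulas extend to $z=\mathrm i\xi$ by analytic continuation and continuity.

*Step 2: decay.* Let $\theta$ be real and $z=\mathrm i\xi$. Then $\operatorname{Re}\varphi_t\ge cD_t$. Hence $\operatorname{Re}u_t\ge0$ and
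$$
\operatorname{Re}u_1\ge\frac{cD_1}{(|\xi|^{-1}+D_1)^2}.
$$
If $D_1\le1/|\xi|$, then (B.2) gives $\operatorname{Re}u_1\ge c\varepsilon\Psi(|\xi|)$. If $D_1>1/|\xi|$, then (B.2) gives $D_1\le C\varepsilon(1+D_1)$, so $D_1\le C\varepsilon$ and $\operatorname{Re}u_1\ge c/\varepsilon$. In both cases,
$$
|e^{G}|=|e^{\tilde G}|\le C\exp\{-c(|\xi|\wedge\varepsilon^{-1})\}. \tag{B.4}
$$

*Step 3: inversion.* Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Fix $k\le3$. All statements below are uniform in $\theta\in[-1,1]$.

The low frequency part $\chi(\varepsilon\xi)\partial_\theta^ke^{G(\theta,\mathrm i\xi)}$ is continuous at $\xi=0$. By (B.3) and (B.4), it and its $\xi$-derivative are bounded by $C(1+|\xi|)^8e^{-c|\xi|}$. By dominated convergence and (A.2), its inverse Fourier transform converges in $L^1$ to $f^{(k)}(\cdot+\theta)$.

For the high frequency part, use the uncentered variable $x=Y_\Delta/q$. The transform is $(1-\chi(\varepsilon\xi))\partial_\theta^ke^{\tilde G(\theta,\mathrm i\xi)}$. Its $\xi$-derivative is bounded by
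$$
\varepsilon^{-C}e^{-c/\varepsilon}\,\frac{\log^4(2+|\xi|)}{|\xi|}\,\mathbf 1_{\{|\xi|\ge1/\varepsilon\}},
$$
which tends to zero in $L^2$. The inverse transform is a tempered distribution, and by Plancherel's theorem its product with $x$ tends to zero in $L^2$. On $\{x>1\}$ it is therefore a function, and it tends to zero in $L^1$ there.

The case $k=0$ gives the Lebesgue density, and Lemma 3.2 provides a version that is smooth in $\theta$. Testing against smooth functions with compact support in $\{x>1\}$ identifies its $\theta$-derivatives with the inverse transforms above. This proves (A.1).

Finally,
$$
\mathbb P_{b,y}(Y_\Delta\le q)\le e^{1+\tilde G(0,1)}=\exp\{1+G(0,1)-e^{-b\Delta}/\varepsilon\}\le Ce^{-c/\varepsilon}. \qquad\square
$$
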